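# Clifford Shadows of Noiseless Stabilizer States Are Pseudorandom, Assuming MQ and MinRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical shadow of $O(n^2)$ random Clifford measurements predicts the fidelity of an $n$-qubit state with every stabilizer state to constant accuracy, and each prediction takes polynomial time. We show that this efficiency does not extend from checking a target to finding one. We assume that two problems from multivariate cryptography, MQ and MinRank, are hard on average in overdetermined regimes that we specify. Then no efficient algorithm can distinguish a polynomial-size Clifford shadow of a random stabilizer state from a shadow of the maximally mixed state. The state is pure, the measurements are noiseless, and each circuit may be reused $n^\gamma$ times for a small constant $\gamma$. The conclusion also holds for a family of products of GHZ states that one computational-basis measurement would identify.

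## I. Introduction and main results

### A. Motivation

Huang and Kueng [1] showed that $O(\log(M)/\epsilon^2)$ random Clifford measurements predict $M$ pure-state fidelities to accuracy $\epsilon$; see also [2]. Their procedure requires the user to supply the targets. In their outlook they propose a next step: use the shadow as training data for a model of the state. This has since been tried numerically [3].

The same paper describes an obstacle for machine learning. Recovering a *noisy* parity state from *computational-basis* data is the problem of learning parity with noise (LPN). That argument stops working when the noise is removed, because Gaussian elimination then applies.

Noiseless stabilizer states therefore look like the ideal case for learning from Clifford shadows. The whole experiment can be simulated classically, the likelihood of every candidate is easy to compute, and $O(n^2)$ snapshots determine the answer. Other measurement schemes learn these states in polynomial time [4, 5, 6]. We show, under cryptographic assumptions, that learning from shadows fails even here.

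### B. The setting

*Data.* An $(N,b)$-*shadow* of an $n$-qubit state $\rho$ consists of $N$ independent, uniformly random Clifford unitaries $U$. Each comes with $b$ computational-basis outcomes, obtained from fresh copies of $U\rho U^\dagger$. The protocol of [1] has $b=1$.

*Hard states.* For $s\in\mathbb F_2^\nu$ and $K(\nu+1)\le n$, set

$$
|\psi_s\rangle=\left(\frac{|0,0^\nu\rangle+|1,s\rangle}{\sqrt2}\right)^{\otimes K}\otimes|0\rangle^{\otimes(n-K(\nu+1))}.\tag{1}
$$

Each factor is a GHZ state on a hidden subset of qubits. Up to Hadamard gates and qubit order, it is the parity state from the appendix of [1], without the noise. We take $K$ to be a small power of $n$. One computational-basis measurement reveals $s$ with probability $1-2^{-K}$.

*Assumptions.* "Efficient" means randomized polynomial time throughout, or quantum polynomial time throughout. We assume that, for some $\delta\in(0,1)$ and $\gamma=\delta/50$, every efficient algorithm solves each of the following problems with only negligible probability.

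* **MQ.** Draw $s\in\mathbb F_2^\nu$ and $\lfloor\nu^{1+\delta}\rfloor$ quadratic forms over $\mathbb F_2$ uniformly. Given the forms and their values at $s$, find $s$.
* **MinRank.** Let $m_0=\lceil n^{1+\gamma}\rceil$ and $r=\lfloor\sqrt{\log_2n}\rfloor$. Draw $A_1,\dots,A_{m_0}\in\mathbb F_2^{n\times n}$, $x\in\mathbb F_2^{m_0}$ and a rank-$r$ matrix $E$ uniformly. Given the $A_l$ and $Y=E+\sum_lx_lA_l$, find $E$.

Both problems are long established [7, 8], although these asymptotic regimes are not the ones used in signature schemes. The attacks we know take time $\exp(\tilde\Theta(\nu^{1-\delta}))$ and $n^{\Theta(r)}$, respectively [9, 10]. Appendix A shows that a weaker MinRank assumption, with rank up to $n^\gamma$, is enough.

### C. Rigorous hardness guarantee

**Theorem 1 (informal version).** *Assume that MQ and MinRank are hard as above. Let $N$ be polynomial in $n$ and let $b\le n^\gamma$. Then no efficient algorithm can distinguish between $(N,b)$-shadows of*

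1. *the state $\psi_s$ for a uniformly random $s$,*
2. *a uniformly random stabilizer state, and*
3. *the maximally mixed state.*

Appendix A contains the detailed statement and the proof. Some assumption is unavoidable, because the hidden state is an efficiently checkable certificate.

### D. Illustrative consequences

The following hold under the same assumptions; see Appendix B.

*Training a model.* Consider any class of models that allows efficient sampling in the computational basis, such as autoregressive networks or matrix product states. A model trained efficiently on the shadow of $\psi_s$ has negligible expected fidelity with $\psi_s$. This is true even for the classical fidelity of the computational-basis distributions. The failure is not one of expressiveness, since $\psi_s$ has bond dimension at most two.

*Finding a target.* From the shadow of a random stabilizer state, one cannot efficiently find a stabilizer state with inverse-polynomial fidelity. One cannot even find a single non-identity element of the stabilizer group.

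*Finding an entanglement witness.* A random stabilizer state is entangled across the middle cut with overwhelming probability. Its own projector is then a witness, which a constant number of snapshots can check. Without this witness, no efficient analysis of the shadow tells the state apart from a separable one.

### E. Where the hardness ends

Two known facts delimit Theorem 1.

**Proposition 2.** *Each of the following identifies an unknown stabilizer state with probability at least $2/3$:*

1. *an $(O(n^2),1)$-shadow with exhaustive search [1];*
2. *an $(O(n),3n)$-shadow with a polynomial-time algorithm [4, 6].*

The two experiments use the same Clifford ensemble and the same order of copies. They differ in how often the circuit is redrawn. Under our assumptions, redrawing it for every copy makes learning intractable, and no polynomial amount of extra data compensates.

## II. Discussion

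### A. Related work

*Restricted algorithms.* The closest earlier result is due to Chen, Gong, Haferkamp and Quek [11]. They prove low-degree hardness of distinguishing random stabilizer states from the maximally mixed state with non-adaptive single-copy measurements. Statistical-query lower bounds are also known [12]. These models exclude Gaussian elimination, which is what solves the problem in Proposition 2(2). They therefore do not decide whether Clifford shadows can be decoded efficiently. Theorem 1 covers all efficient algorithms, but it is conditional.

*Hardness from noise or non-Clifford gates.* Reductions from LPN are known for noisy stabilizer problems [1, 13, 14] and for output distributions of circuits with one $T$ gate [15]. We know of no earlier reduction from a classical hardness assumption to learning a noiseless stabilizer state from its Clifford shadow.

*Shadows in cryptography.* Pseudorandom states [16] have pseudorandom shadows, because they resist every efficient measurement. Shadows of states that are assumed hard to learn yield one-way puzzles [17], and signatures have been proposed from the conjectured hardness of learning circuits from shadows [18]. Our states are easy to learn by other means, so the hardness comes from the measurement protocol.

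*Techniques.* Our simulated measurement data resemble ciphertexts in the schemes of Alekhnovich [19] and of Gentry, Peikert and Vaikuntanathan [20]. Chatterjee, Mu and Vasudevan [21] built encryption of this kind from MinRank, and their work suggested our use of low-rank errors. Quadratic forms that vanish on a hidden subspace are oil-and-vinegar keys [22], and Lemma 5 adapts the method of [22] for underdetermined systems. The padding in Lemma 6 is analogous to the "first-is-errorless" step of [23].

### B. Summary

A true snapshot is never orthogonal to the measured state, whereas a random stabilizer state is orthogonal to a fixed one with constant probability. A reduction must respect this constraint on polynomially many snapshots without knowing the state. Ours does so by pulling back snapshots of a *known* state along a random linear map over a large field. It then multiplies them by phases that are trivial on the support of the unknown state.

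### C. Outlook

*Circuit reuse.* We leave a gap between $n^\gamma$ and $3n$ shots per circuit.

*Other assumptions.* We do not obtain Theorem 1 from LPN, or from unmodified MinRank with polynomially large rank.

*Concrete sizes.* The reduction is asymptotic and its parameters are not optimized. It gives no estimate of the cost at a few hundred qubits.

## Appendix A: Proof of Theorem 1

### 1. Detailed statement and proof idea

Let *systematic MinRank of rank $r$* be the MinRank problem with $E$ conditioned on having the identity as its upper-left $r\times r$ block.

There are $2^{2r(n-r)}$ such matrices, and at most $4\cdot2^{2rn-r^2}$ matrices of rank $r$. The condition thus has probability at least $2^{-r^2}/4$. For $r\le\sqrt{\log_2n}$, this is at least $1/(4n)$. Hence the MinRank assumption of Section I implies hardness of the systematic problem at the same rank.

For large $n$, set

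$$
\kappa=\lceil n^\gamma\rceil,\quad q=2^\kappa,\quad k=\kappa^8,\quad K=\kappa k,\quad \nu=\lfloor n/K\rfloor-1,\quad m=m_0+Kn+\kappa.
$$

Then $mK^2=O(n^{1+27\gamma})$ and $\nu^{1+\delta}=\Omega(n^{1+32\gamma})$, so

$$
mK^2\le\nu^{1+\delta}.\tag{2}
$$

**Theorem 3 (Detailed restatement of Theorem 1).** *Let $\delta\in(0,1)$ and $\gamma=\delta/50$. Let $r,b,N$ be efficiently computable functions of $n$, with $1\le r,b\le n^\gamma$ and $N$ polynomially bounded. Suppose that MQ and systematic MinRank of rank $r$ are hard. Then the acceptance probabilities of any efficient algorithm on the three $(N,b)$-shadows of Theorem 1 differ negligibly.*

*Proof idea.* The state $\psi_s$ is the uniform superposition over a subspace $V$. For any space $\mathcal C$ of quadratic forms, we define a distribution $\mathsf F(\mathcal C)$ of forged measurement records. If $\mathcal C$ consists of all forms that vanish on $V$, these are statistically close to records of $\psi_s$. If it consists of all forms, they are close to records of the maximally mixed state. MinRank lets us replace either space by a small random subspace. MQ makes the two small subspaces indistinguishable.

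Below, *close* means within total variation distance $O(2^{-\kappa})$, and $\approx$ denotes computational indistinguishability.

### 2. Clifford measurements and quadratic forms

A *quadratic form* is an $\mathbb F_2$-valued function $f$ of degree at most two with $f(0)=0$. Equivalently, it is the diagonal of a bilinear form. Its *rank* is the rank of its polar form $\beta_f(x,y)=f(x+y)+f(x)+f(y)$. We use the standard facts

$$
\big|\mathbb E_x(-1)^{f(x)}\big|^2\le\mathbb E_{x,y}(-1)^{\beta_f(x,y)}=2^{-\operatorname{rank}f}.\tag{3}
$$

Restriction to a subspace of codimension $d$ lowers the rank by at most $2d$.

Take a linear map $L:\mathbb F_2^n\to\mathbb F_2^j$, a linear form $u$ with values in $\{0,1\}$, and a quadratic form $f$. For $c\in\mathbb F_2^j$ and a linear form $h$, define

$$
|\phi_{c,h}\rangle=2^{-n/2}\sum_{x:\,Lx=c}\mathrm i^{\,u(x)}(-1)^{f(x)+h(x)}|x\rangle .
$$

The operators $|\phi_{c,h}\rangle\langle\phi_{c,h}|$ sum to the identity. To measure them, undo the diagonal Clifford phase, measure $Lx$, and then measure in the Hadamard basis.

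A *record* of $\rho$ consists of uniformly random $L,u,f$ and $b$ independent outcomes $(c_i,h_i)$. We draw $j$ as the codimension of the support of a uniformly random $n$-qubit stabilizer state, conditioned on $j\le\kappa$. We keep this law for $j$ when we consider records on $K$ qubits.

**Lemma 1.** *An efficient map, independent of $\rho$, turns a record of an $n$-qubit state $\rho$ into data close to a $(1,b)$-shadow of $\rho$.*

*Proof.* For a stabilizer state, $2^j$ counts the $Z$-type operators in its stabilizer group. Each non-identity Pauli operator lies in a random stabilizer group, up to sign, with probability $1/(2^n+1)$. Before conditioning we therefore have $\mathbb E\,2^j<2$ and $\Pr[j>\kappa]\le2^{-\kappa}$. Also, $L$ fails to be surjective with probability at most $2^{\kappa-n}$. We may thus drop the conditioning on $j$ and take $L$ surjective.

The $\phi_{c,h}$ are then proportional to the vectors of one stabilizer basis, each repeated $2^j$ times. Every stabilizer state has this form [24]. The functions $\mathrm i^u(-1)^f$ form a group, and restriction to an affine subspace is a homomorphism. So uniform $(L,u,f,c,h)$ give a uniform stabilizer state of support codimension $j$.

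The stabilizer bases partition the stabilizer states into classes of equal size, and $j$ is constant on each class. Hence the basis is uniform. Finally, draw a uniform Clifford unitary that maps this basis to the computational basis, and relabel the outcomes. ∎

### 3. Forged records

After reordering qubits, $\psi_s$ is the uniform superposition over

$$
V=\{(z,s_1z,\dots,s_\nu z,0):z\in\mathbb F_2^K\}.
$$

Let $\mathcal Q$ be the space of quadratic forms on $\mathbb F_2^n$. Let $\mathcal Q_V$ consist of those that vanish on $V$.

Identify each block of $\kappa$ bits with an element of $\mathbb F_q$. Then $\mathbb F_2^K=\mathbb F_q^k$, and $V$ is an $\mathbb F_q$-subspace for every $s$. If $\kappa\nmid n$, we regard $\mathbb F_2^n$ as a coordinate subspace of $\mathbb F_q^{\lceil n/\kappa\rceil}$, extend linear forms by zero, and restrict $\mathbb F_q$-linear maps.

Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the field trace. Every binary linear form $\ell$ on an $\mathbb F_q$-space equals $\operatorname{Tr}\circ\,\hat\ell$ for a unique $\mathbb F_q$-linear form $\hat\ell$. The map $\ell\mapsto\hat\ell$ is additive, and $\hat\ell$ vanishes on every $\mathbb F_q$-subspace on which $\ell$ vanishes.

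For a subspace $\mathcal C\subseteq\mathcal Q$, define $\mathsf F(\mathcal C)$ as follows.

1. Draw a *small record* $R=(L_0,u_0,f_0,(c_i,h_i)_{i\le b})$ of the state $|+\rangle^{\otimes K}$.
2. Draw a uniform $\mathbb F_q$-linear map $T:\mathbb F_2^n\to\mathbb F_q^k$ and a uniform $g\in\mathcal C$.
3. Output $(L_0T,\ u_0T,\ f_0T+g,\ (c_i,h_iT)_{i\le b})$, where juxtaposition denotes composition.

By the Gottesman–Knill theorem, this is efficient given a basis of $\mathcal C$. It does not use $s$.

Write $\ell_1,\dots,\ell_t$ for the linear forms in $R$: the rows of $L_0$, then $u_0$, then the $h_i$. Note that $t\le3\kappa$.

**Lemma 2.** *For every $s$, $\mathsf F(\mathcal Q_V)$ is close to a record of $\psi_s$. Moreover, $\mathsf F(\mathcal Q)$ is close to a record of $\mathbb I/2^n$.*

*Proof.* We first show that the $\hat\ell_a$ are independent over $\mathbb F_q$ with high probability.

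The function $\mathbf 1[L_0z=c]\,\mathrm i^{u_0(z)}$ is a combination of characters whose coefficients have total modulus at most $\sqrt2$. By (3), given $L_0,u_0,f_0$, each outcome $(c,h)$ has probability at most $2^{1-\operatorname{rank}f_0}$. Again by (3), $\mathbb E\,2^{-\operatorname{rank}f_0}$ is the probability that two uniform vectors are linearly dependent, which is at most $3\cdot2^{-K}$.

Each $\hat\ell_a$ must avoid a span with at most $q^t$ elements, and there are at most $2^\kappa$ values of $c$. Independence therefore fails with probability at most $t\,q^t\,2^{\kappa+3-K}\le2^{-\kappa}$.

Now consider a true record of $\psi_s$. The probability of $(c,h)$ depends only on the restrictions of the forms to $V$. So the restriction of the record to $V\cong\mathbb F_2^K$ is a record of $|+\rangle^{\otimes K}$. Given this restriction, all forms are independent uniform extensions to $\mathbb F_2^n$.

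In $\mathsf F(\mathcal Q_V)$, the map $T|_V$ is invertible except with probability $2/q$. The law of $R$ is invariant under $GL_K(\mathbb F_2)$, so in this case the restriction of the output to $V$ has the correct law. Fix $T|_V$ and an $R$ with independent $\hat\ell_a$. Since $T$ is uniform on an $\mathbb F_q$-complement of $V$, the $\ell_aT$ are independent uniform extensions. Adding $g\in\mathcal Q_V$ makes $f_0T+g$ an independent uniform extension as well. This proves the first claim.

In $\mathsf F(\mathcal Q)$, all output forms are independent and uniform, given any $R$ with independent $\hat\ell_a$. The $c_i$ are independent and uniform whenever $L_0$ is surjective. So the output is close to uniform. A record of $\mathbb I/2^n$ is also close to uniform. ∎

The large field serves to make $T|_V$ invertible with overwhelming probability, although the forger does not know $V$. A uniform binary map would be singular on $V$ with constant probability.

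### 4. From search to decision

The following lemma is standard; compare [7, 21].

**Lemma 3.** *Under the hypotheses of Theorem 3, the values in an MQ instance are indistinguishable from uniform bits, given the forms. The matrix $Y$ in a systematic MinRank instance is indistinguishable from a uniform matrix, given the $A_l$.*

*Proof.* Both problems ask to recover a vector $w$ from $(H,Hw)$, where $H$ is a uniform binary matrix. For MQ, take $w=(s_is_j)_{i\le j}$. For MinRank, take $w=E$ and let $H$ have $n^2-m_0$ rows. The $A_l$ then correspond to a random basis of $\ker H$, and $Y$ to a random solution of $HY=HE$. This conversion is efficient in both directions and has negligible error.

By a hybrid argument over the rows of $H$, a distinguisher yields a predictor for a fresh random parity of $w$, with non-negligible advantage. The Goldreich–Levin theorem [25] turns any such predictor into an efficient algorithm that finds $w$ with non-negligible probability. ∎

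### 5. Hiding the subspace with MQ

Let $\mathcal C_V$ and $\mathcal C_*$ be uniformly random $m$-dimensional subspaces of $\mathcal Q_V$ and $\mathcal Q$, respectively.

**Lemma 4.** *For uniform and secret $s$, we have $\mathcal C_V\approx\mathcal C_*$.*

*Proof.* Given a quadratic form $P$ and a bit $y$, draw a uniform $(\nu+1)\times(\nu+1)$ matrix $C$ subject to

$$
(1,x)^{\mathsf T}C\,(1,x)=P(x)+y\quad\text{for all }x\in\mathbb F_2^\nu .
$$

If $P$ is uniform and $y=P(s)$, then $C$ is uniform subject to $(1,s)^{\mathsf T}C(1,s)=0$. If $y$ is an independent uniform bit, then $C$ is uniform.

For $x\in\mathbb F_2^n$, let $x_{(a)}\in\mathbb F_2^{\nu+1}$ be the bits that belong to the $a$-th GHZ factor in (1). On $V$ we have $x_{(a)}=z_a(1,s)$. From $K^2$ of the matrices above, build the bilinear form

$$
(x,x')\mapsto\sum_{a,a'\le K}x_{(a)}^{\mathsf T}\,C^{aa'}x'_{(a')},
$$

and add uniform coefficients for all terms that involve a leftover coordinate.

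In the planted case, this is uniform among bilinear forms that vanish on $V\times V$. Taking the diagonal maps that space linearly onto $\mathcal Q_V$, as one sees in a basis that extends a basis of $V$. So we obtain a uniform element of $\mathcal Q_V$. In the other case we obtain a uniform element of $\mathcal Q$.

Repeat this $m$ times and take the span. The $m$ forms are linearly independent with overwhelming probability. By (2) there are enough equations, so Lemma 3 applies. ∎

### 6. Hiding the forgery with MinRank

We must show that $f_0T$ looks random modulo a small random space of forms. To embed a MinRank instance in $T$, we first locate a standard form inside $f_0$.

**Lemma 5.** *Given a random small record $R$, an efficient algorithm finds, with probability $1-O(2^{-\kappa})$, an $\mathbb F_q$-linear map $\omega:\mathbb F_q^{2r}\to\mathbb F_q^k$ such that*

$$
\ell_1\omega=\dots=\ell_t\omega=0,\qquad f_0(\omega v)=\sum_{i=1}^r\operatorname{Tr}(v_i)\operatorname{Tr}(v_{r+i})\quad\text{for all }v.\tag{4}
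$$

*Proof.* Let $\Omega$ be the space of all $\mathbb F_q$-linear maps $\mathbb F_q^{2r}\to\mathbb F_q^k$, viewed over $\mathbb F_2$. Put $\Gamma(\omega)=f_0\omega$. This lies in the space of quadratic forms on $2r\kappa$ bits, which has dimension $D\le3\kappa^4$. We have

$$
\Gamma(\omega+\omega')=\Gamma(\omega)+\Gamma(\omega')+B(\omega,\omega'),\qquad B(\omega,\omega')(v)=\beta_{f_0}(\omega v,\omega'v),
$$

and $B$ is bilinear over $\mathbb F_2$. Thus $\chi\Gamma$ is a quadratic form on $\Omega$ for every linear functional $\chi$.

Two uniform maps $\omega,\omega'$ are jointly injective on $\mathbb F_q^{4r}$, except with probability $q^{4r-k}$. For such a pair and uniform $f_0$, the bilinear form $\beta_{f_0}(\omega\,\cdot,\omega'\,\cdot)$ is uniform. Hence $B(\omega,\omega')$ is uniform. For $\chi\ne0$, equation (3) now gives

$$
\mathbb E_{f_0}\,2^{-\operatorname{rank}\chi\Gamma}\le2^{4r\kappa-K}.
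$$

By Markov's inequality and a union bound, all these ranks are at least $K/2$, except with probability $2^{D+4\kappa^2-K/2}$. Assume that they are.

Let $J=3(D+\kappa)$. Draw $\omega_1,\dots,\omega_J$ in turn, each uniformly from the solutions of the linear equations

$$
\ell_a\omega_i=0\quad(a\le t),\qquad B(\omega_{i'},\omega_i)=0\quad(i'<i).
$$

The solution space has codimension at most $2r\kappa t+JD\le42\kappa^8$. On this space, each $\chi\Gamma$ with $\chi\neq0$ still has rank at least $\kappa^9/2-84\kappa^8\ge2$. By (3), $\chi\Gamma(\omega_i)=0$ has conditional probability at most $3/4$.

The $\Gamma(\omega_i)$ therefore span the whole $D$-dimensional space, except with probability $2^D(3/4)^J\le2^{-\kappa}$. By construction, $\Gamma(\sum_{i\in S}\omega_i)=\sum_{i\in S}\Gamma(\omega_i)$ for every set $S$. Gaussian elimination finds an $S$ for which $\omega=\sum_{i\in S}\omega_i$ satisfies (4). ∎

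**Lemma 6.** *Let $\mathcal Q'$ be $\mathcal Q_V$ or $\mathcal Q$, and let $\mathcal C$ be a uniform $m$-dimensional subspace of $\mathcal Q'$. Then*

$$
(s,\ \mathcal C,\ \mathsf F(\mathcal C))\approx(s,\ \mathcal C,\ \mathsf F(\mathcal Q')).
$$

*Proof.* We receive $(A_1,\dots,A_{m_0},Y)$, where $Y$ is either planted or uniform. Draw $s$, a small record $R$, a map $\omega$ as in Lemma 5, and an independent uniform $\mathbb F_q$-linear map $T_0$. Choose binary linear forms $y_1,\dots,y_{n-K}$ whose common kernel is $V$.

*Step 1: a linear map from matrices to forms.* For an $n\times n$ matrix $A$ and $i\le r$, define

$$
p_i=\sum_aA_{r+a,\,i}\,y_a,\qquad p_{r+i}=\sum_aA_{i,\,r+a}\,y_a,\qquad G_A=\sum_{a,a'}A_{r+a,\,r+a'}\,y_ay_{a'} .
$$

The indices $a,a'$ run up to $n-K$, which is allowed because $r\le K$. Set

$$
\Delta_A=\omega\circ(\hat p_1,\dots,\hat p_{2r}),\qquad \Phi(A)(x)=\beta_{f_0}(T_0x,\Delta_Ax)+G_A(x).
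$$

The map $\Delta_A$ is $\mathbb F_q$-linear, vanishes on $V$, and is additive in $A$. So $\Phi$ is a linear map into $\mathcal Q_V\subseteq\mathcal Q'$. Its image $\mathcal I$ contains every quadratic form in the $y_a$. Hence $\mathcal I$ has codimension at most $Kn$ in $\mathcal Q'$.

Suppose that $E$ has rank $r$ and an identity upper-left block. Its Schur complement vanishes, which means $E_{r+a,r+a'}=\sum_iE_{r+a,i}E_{i,r+a'}$. By (4),

$$
G_E=\sum_{i\le r}p_i\,p_{r+i}=f_0\Delta_E .
$$

With $T=T_0+\Delta_E$, it follows that

$$
f_0T=f_0T_0+\Phi(E),\qquad \ell_aT=\ell_aT_0\quad(a\le t).\tag{5}
$$

*Step 2: the subspace.* Let $\mathcal C$ be the span of $\Phi(A_1),\dots,\Phi(A_{m_0})$ and of $Kn+\kappa$ further uniform elements of $\mathcal Q'$.

Fix $s,R,\omega,T_0$ and, in the planted case, $E$. The $\Phi(A_l)$ are independent and uniform in $\mathcal I$, and $\dim\mathcal I=\Omega(n^2)$ is much larger than $m$. The further elements span $\mathcal Q'/\mathcal I$ except with probability $2^{-\kappa}$. So with probability $1-O(2^{-\kappa})$,

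$$
\dim\mathcal C=m\quad\text{and}\quad\mathcal C+\mathcal I=\mathcal Q'.\tag{6}
$$

A uniform $m$-dimensional subspace also satisfies (6) with probability $1-O(2^{-\kappa})$. Both laws are invariant under the automorphisms of $\mathcal Q'$ that preserve $\mathcal I$, and these act transitively on the subspaces satisfying (6). Thus $\mathcal C$ is close to uniform, for every value of the fixed variables.

*Step 3: the record.* Draw a uniform $g\in\mathcal C$. Output $s$, $\mathcal C$ and

$$
\big(L_0T_0,\ u_0T_0,\ f_0T_0+\Phi(Y)+g,\ (c_i,h_iT_0)_{i\le b}\big).
$$

If $Y$ is planted, then $\Phi(Y)\in\Phi(E)+\mathcal C$. By (5), the output is a forged record built from $R$, $T$ and a uniform element of $\mathcal C$. The map $T$ is uniform and independent of $(s,R)$, because $T_0$ is independent of $(s,R,\Delta_E)$. By Step 2, the output is close to $(s,\mathcal C,\mathsf F(\mathcal C))$.

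If $Y$ is uniform, then $\Phi(Y)+g$ is uniform in $\mathcal I+\mathcal C$, which equals $\mathcal Q'$ by (6). The output is then close to $(s,\mathcal C,\mathsf F(\mathcal Q'))$.

Lemma 3 completes the proof. ∎

### 7. Combining the steps

*Proof of Theorem 3.* Write $\mathsf F(\mathcal C)^N$ for $N$ independent forged records that use the same $\mathcal C$. Given $s$ and $\mathcal C$, both record distributions in Lemma 6 can be sampled efficiently. A hybrid argument therefore extends that lemma to $N$ records. Forging needs only $\mathcal C$, so Lemma 4 also carries over to $N$ records. We obtain

$$
\mathsf F(\mathcal Q_V)^N\approx\mathsf F(\mathcal C_V)^N\approx\mathsf F(\mathcal C_*)^N\approx\mathsf F(\mathcal Q)^N .
$$

By Lemmas 1 and 2, one efficient map takes the two ends to the $(N,b)$-shadows of $\psi_s$ and of $\mathbb I/2^n$, with error $O(N2^{-\kappa})$.

Finally, draw one uniform Clifford unitary $W$ and replace every $U$ in the shadow by $UW^\dagger$. This turns a shadow of $\rho$ into a shadow of $W\rho W^\dagger$. It maps $\psi_s$ to a uniformly random stabilizer state and leaves the maximally mixed state unchanged. ∎

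## Appendix B: Consequences and proof of Proposition 2

**Corollary 4.** *Under the hypotheses of Theorem 3, every efficient algorithm has negligible probability of doing any of the following.*

1. *Given a shadow of $\psi_s$ for uniform $s$, output a nonzero element of $V$.*
2. *Given a shadow of a random stabilizer state, output a non-identity element of its stabilizer group.*
3. *Given a shadow of a random stabilizer state, output a stabilizer state that has fidelity at least $n^{-c}$ with it, for any fixed $c$.*

*Proof.* By [1], polynomially many further snapshots estimate the fidelity with a given stabilizer state to inverse-polynomial accuracy. This takes polynomial time and fails with exponentially small probability. For the maximally mixed state, the fidelity is always $2^{-n}$. An algorithm for (3) would thus contradict Theorem 3. A nonzero element of $V$ determines $s$, so the same test proves (1).

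For (2), rotate the shadow of $\psi_s$ by a uniform $W$ and run the algorithm. Suppose that its output $P$ is a non-identity stabilizer of $W|\psi_s\rangle$. Given $s$, the state $W|\psi_s\rangle$ and $P$, the unitary $W$ is uniform on a coset of the Clifford unitaries that fix $\psi_s$. These act transitively on the non-identity stabilizers of $\psi_s$. So $W^\dagger PW$ is uniform among the non-identity operators $X^vZ^w$ with $v\in V$ and $w\in V^\perp$. With probability at least $1-2^{-K}$ we have $v\ne0$, and (1) applies. ∎

*Trained models.* Suppose that an efficient learner outputs an efficient sampler for a distribution $p$ on $\mathbb F_2^n$. By the Cauchy–Schwarz inequality, the classical fidelity satisfies

$$
\sum_x\sqrt{p(x)}\,|\langle x|\psi_s\rangle|\le2^{-K/2}+\sqrt{p(V\setminus\{0\})}.
$$

Its expectation is negligible by Corollary 4(1). If $p$ is the diagonal of a state $\sigma$, the square of the left side bounds $\langle\psi_s|\sigma|\psi_s\rangle$.

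*Witnesses.* There are $2^{n^2/2+O(n)}$ stabilizer states, so a fraction $2^{-\Omega(n^2)}$ of them factorize across the middle cut. Every other one has a flat Schmidt spectrum of rank at least two. It therefore has fidelity at most $1/2$ with each separable state.

*Proof of Proposition 2.* Distinct stabilizer states have fidelity at most $1/2$. For (1), apply the prediction theorem of [1] to all $2^{O(n^2)}$ of them with $\epsilon=1/5$.

For (2), the outcomes of a fixed circuit $U$ are uniform on an affine subspace. The $3n$ shots span this subspace, except with probability $2^{1-2n}$. Its defining equations give, with signs, the stabilizers that $U$ maps to $Z$-type operators. This subgroup is trivial with probability $\prod_{i\le n}(1+2^{-i})^{-1}\le2/3$. Otherwise, by symmetry, a random non-identity element of it is uniform among all non-identity stabilizers. Hence $O(n)$ circuits yield a generating set. ∎

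## References

[1] H.-Y. Huang and R. Kueng, Predicting features of quantum systems from very few measurements, arXiv:1908.08909.

[2] H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, arXiv:2002.08953.

[3] V. Wei, W. A. Coish, P. Ronagh and C. A. Muschik, Neural-shadow quantum state tomography, Phys. Rev. Research (2024).

[4] S. Aaronson and D. Gottesman, Identifying stabilizer states, talk at Perimeter Institute (2008).

[5] A. Montanaro, Learning stabilizer states by Bell sampling, arXiv:1707.04012.

[6] S. Grewal, V. Iyer, W. Kretschmer and D. Liang, Efficient learning of quantum states prepared with few non-Clifford gates II: single-copy measurements (2023).

[7] C. Berbain, H. Gilbert and J. Patarin, QUAD: a practical stream cipher with provable security, EUROCRYPT 2006.

[8] N. Courtois, Efficient zero-knowledge authentication based on a linear algebra problem MinRank, ASIACRYPT 2001.

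[9] N. Courtois, A. Klimov, J. Patarin and A. Shamir, Efficient algorithms for solving overdefined systems of multivariate polynomial equations, EUROCRYPT 2000.

[10] M. Bardet et al., Improvements of algebraic attacks for solving the rank decoding and MinRank problems, ASIACRYPT 2020.

[11] S. Chen, W. Gong, J. Haferkamp and Y. Quek, Information-computation gaps in quantum learning via low-degree likelihood, arXiv:2505.22743.

[12] A. Nietner, Unifying (quantum) statistical and parametrized (quantum) algorithms, arXiv:2310.17716.

[13] A. Gollakota and D. Liang, On the hardness of PAC-learning stabilizer states with noise, arXiv:2102.05174.

[14] A. Poremba, Y. Quek and P. Shor, The learning stabilizers with noise problem, arXiv:2410.18953.

[15] M. Hinsche et al., One T gate makes distribution learning hard, Phys. Rev. Lett. (2023).

[16] Z. Ji, Y.-K. Liu and F. Song, Pseudorandom quantum states, CRYPTO 2018.

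[17] D. Khurana and K. Tomer, Commitments from quantum one-wayness, STOC 2024.

[18] P. Niroula et al., Digital signatures with classical shadows on near-term quantum computers, arXiv:2602.04859.

[19] M. Alekhnovich, More on average case vs approximation complexity, FOCS 2003.

[20] C. Gentry, C. Peikert and V. Vaikuntanathan, Trapdoors for hard lattices and new cryptographic constructions, STOC 2008.

[21] R. Chatterjee, C. Mu and P. N. Vasudevan, Public-key encryption from the MinRank problem (2025).

[22] A. Kipnis, J. Patarin and L. Goubin, Unbalanced oil and vinegar signature schemes, EUROCRYPT 1999.

[23] Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehlé, Classical hardness of learning with errors, STOC 2013.

[24] J. Dehaene and B. De Moor, Clifford group, stabilizer states, and linear and quadratic operations over GF(2), Phys. Rev. A 68, 042318 (2003).

[25] O. Goldreich and L. Levin, A hard-core predicate for all one-way functions, STOC 1989.
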